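# Online Control against Lipschitz Feedback Policies: Minimax Regret and the Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online nonstochastic control has efficient algorithms with optimal regret against linear feedback. This paper determines what is achievable against all $L$-Lipschitz state-feedback policies, a class containing every neural network (NN) controller with that Lipschitz bound. When the class has a common incremental Lyapunov certificate, the minimax regret over $T$ rounds in state dimension $n$ is $T^{\max\{1/2,\,1-1/n\}}$, up to a logarithm for $n=2$. The plant may be nonlinear and the costs nonconvex. For linear plants, the regret is $\Omega(T/\log T)$ once $L$ exceeds the incremental stability margin. A polynomial-time controller with regret $T\exp(-\Omega(\sqrt{\log T}))$ is also constructed. Under a random XOR hardness assumption, this slower rate is optimal in polynomial time, even for a known scalar linear plant with a fixed quadratic cost.

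## I. Introduction

In online nonstochastic control, a controller faces adversarial disturbances and costs, and is compared with the best policy in hindsight from a given class [2]. The efficient algorithms of this theory rest on one fact: a stable linear feedback is close to a linear function of a few recent disturbances, so the search becomes convex. Learned controllers are usually nonlinear. It is therefore natural to ask how well one can compete with *nonlinear* state feedback, and whether this can be done efficiently. To our knowledge, both questions have been open for the class of all Lipschitz policies.

Our starting point is an idea of Talukder and Kumar [1]. They treat an NN controller as an unknown member of a Lipschitz ball around a nominal gain. One Lyapunov function then certifies the whole ball under arbitrary parametric variation. They use this for safe training and do not study regret. Applied to *differences* of trajectories, the same certificate bounds both the cost of changing policy and the memory of every closed loop. These two bounds lead to the optimal statistical and computational rates.

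### A. Related Works

For linear plants, efficient controllers achieve $\tilde O(\sqrt T)$ regret against linear policies [2], and polylogarithmic regret for known quadratic costs [3]. Steady states of affine policies are the benchmark in [4]. The NN guarantees of [5] are episodic and concern networks that take disturbances as input. For nonlinear plants, [6] uses contraction to obtain regret bounds under a convexity condition, and local regret otherwise.

The minimax framework of [7] covers nonlinear plants with parametric policies, but gives no efficient algorithm. For the full Lipschitz class, existing tools give regret $T^{(n+1)/(n+2)}$ by running a low-switching experts algorithm [9] on one net. For $n\ge3$, batching a chaining algorithm [8] gives $T^{n/(n+1)}$. Both enumerate exponentially many policies.

Several of our ingredients have earlier sources:

- The quadratic constraints come from [1], which builds on [22].
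- Algorithm 1 combines chaining [8] with lazy sampling [9]. Trees were used for movement costs in [10].
- Algorithm 2 uses the exactness of local marginals on chains [11]. Relaxed distributions were used for online prediction in [12].
- The hardness proof follows the reduction from refutation to learning [15], and the hardness results for automata [14] and adversarial Markov decision processes [13]. There the state space grows. Here the plant is fixed and linear, and every closed loop contracts.

### B. Contributions

For known plants under adversarial parametric variation, the following is proved.

- The minimax regret against a certified Lipschitz ball is $\Theta(\sqrt T)$ for $n=1$ and $\Theta(T^{1-1/n})$ for $n\ge3$. The lower bound holds for every plant with additive disturbances.
- For linear plants, a joint spectral radius locates the Lipschitz bound at which polynomial rates end.
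- A polynomial-time controller achieves regret $T\exp(-\Omega(\sqrt{\log T}))$, for nonlinear plants and nonconvex costs.
- Under average-case assumptions, polynomial time rules out regret $T^{1-c}$, and the preceding exponent is optimal up to an absolute factor. An unconditional counterpart holds for linear parameterizations.

Two cases remain open: a factor $\log T$ for $n=2$, and joint spectral radius exactly one.

### C. Organization and Notations

Section II states the problem. Section III treats minimax regret and Section IV treats polynomial time. Section V gives examples, and Section VI concludes. All proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the $\infty$-norm or its induced matrix norm. Superscripts index entries, $e_i$ is a coordinate vector, $\mathbf 1$ is the all-ones vector, and $[S]=\{1,\dots,S\}$. Logarithms are natural unless a base is shown. The letter $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the problem data, but not on $T$ or on an accuracy $\varepsilon$.

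## II. Problem Statement and Solution Approach

Consider the plant

$$x_{t+1}=f(x_t,u_t,\omega_t),\qquad x_1=0, \tag{1}$$

with action $u_t\in\mathcal U=[-1,1]^m$ and parameter $\omega_t\in\Theta=[-1,1]^d$. Any nominal feedback is absorbed into $f$, and $\omega_t$ includes the disturbances.

**Assumption 1.** The map $f:\mathcal X\times\mathcal U\times\Theta\to\mathcal X$ is known and Lipschitz, where $\mathcal X\subset\mathbb R^n$ is compact, convex and contains $0$. For a fixed $G>0$, every cost satisfies

$$|c_t(x,u)-c_t(x',u')|\le G(\|x-x'\|+\|u-u'\|).$$

The sequence $(c_t,\omega_t)_{t\le T}$ is fixed in advance. In round $t$, a possibly randomized controller observes $x_t$, chooses $u_t$, and then learns $c_t$ and $\omega_t$. The plant has *additive disturbances* if $f=f_0(x,u)+\omega$ with $f_0(0,0)=0$. In that case $\omega_t$ can be read off the next state.

For $L>0$, let $\Pi_L$ be the set of $L$-Lipschitz maps $\mathcal X\to\mathcal U$. Any $L$-Lipschitz map from a subset of $\mathcal X$ to $\mathcal U$ extends to a member of $\Pi_L$, by McShane's extension in each coordinate followed by clipping.

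**Definition 1** [Incremental certificate]. The class $\Pi_L$ is **certified** if there are a norm $\|\cdot\|_*\ge\|\cdot\|$ and $\gamma\in(0,1)$ such that, for all $x,x'\in\mathcal X$, $u,u'\in\mathcal U$ and $\omega\in\Theta$,

$$\|u-u'\|\le L\|x-x'\|\ \Longrightarrow\ \|f(x,u,\omega)-f(x',u',\omega)\|_*\le\gamma\|x-x'\|_*. \tag{2}$$

Write $\tau=1/(1-\gamma)$, and fix $b$ such that

$$\|f(x,u,\omega)-f(x,u',\omega')\|_*\le b(\|u-u'\|+\|\omega-\omega'\|).$$

### A. Objective and Mathematical Formulation

Let $x_t^\pi$ and $u^\pi_t=\pi(x_t^\pi)$ be the states and actions produced by using $\pi$ from the start. Put $\ell_t(\pi)=c_t(x_t^\pi,u_t^\pi)$. The regret of a controller against a class $\Pi$ is

$$\mathrm{Reg}_T(\Pi)=\sup_{(c_t,\omega_t)}\Big[\mathbb E\sum_{t=1}^Tc_t(x_t,u_t)-\inf_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi)\Big].$$

The first objective is to minimize $\mathrm{Reg}_T(\Pi_L)$ over all controllers. This is done by moving slowly through a hierarchy of policies. The second is to minimize it over controllers that run in time polynomial in $T$. This is done by replacing policies with a polytope of distributions on short windows of actions.

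## III. Minimax Regret and Maximal Lipschitz Bound

### A. Certificate from Quadratic Constraints

The following is a discrete-time, incremental form of the certificate in [1].

**Proposition 1.** Let $f$ be continuously differentiable in $(x,u)$, with Jacobian $J$ satisfying $|J^{ij}-J_0^{ij}|\le R^{ij}$ everywhere. Suppose there are $P\succ0$, $\gamma\in(0,1)$ and $\lambda_{ij},\nu_{ij}\ge0$ such that

$$
\begin{aligned}
&(J_0z+\zeta\mathbf 1)^\top P(J_0z+\zeta\mathbf 1)-\gamma^2\xi^\top P\xi\\
&\quad+\sum_{i,j}\lambda_{ij}\big[(R^{ij}z^j)^2-(\zeta^{ij})^2\big]+\sum_{i,j}\nu_{ij}\big[(L\xi^j)^2-(\chi^{ij})^2\big]\le0
\end{aligned}\tag{3}
$$

for all $\xi\in\mathbb R^n$, $\chi\in\mathbb R^{m\times n}$ and $\zeta\in\mathbb R^{n\times(n+m)}$, where $z=(\xi,\chi\mathbf 1)$. Then $\Pi_L$ is certified.

*Proof.* See Appendix A.

For fixed $L$ and $\gamma$, condition (3) is a linear matrix inequality. Since one norm serves all policies, the certificate also controls switching. Let $D(\pi,\pi')=\sup_x\|\pi(x)-\pi'(x)\|$ and $\Lambda=G(1+(1+L)b\tau)$.

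**Proposition 2.** If $\Pi_L$ is certified, every $\ell_t$ is $\Lambda$-Lipschitz on $(\Pi_L,D)$. If $u_t=\pi_t(x_t)$ with $\pi_t\in\Pi_L$, then

$$\sum_{t\le T}c_t(x_t,u_t)\le\sum_{t\le T}\ell_t(\pi_t)+\Lambda\tau\sum_{t<T}D(\pi_t,\pi_{t+1}). \tag{4}$$

*Proof.* See Appendix B.

### B. Optimal Regret

Given $\Pi\subseteq\Pi_L$ and a depth $h$, let $\mathcal N_j\subseteq\Pi$ be a smallest $2^{1-j}$-net, for $0\le j\le h$. Form a tree with levels $\mathcal N_j$ by attaching each node to a nearest node one level above. Delete the nodes that have no descendant at level $h$. Set

$$r_j=2^{4-j},\qquad \eta_j=\frac1{\Lambda r_j}\sqrt{\frac{\log(2|\mathcal N_j|)}{\tau T}}.$$

> **Algorithm 1: Lazy chaining over policies**
>
> Each node $v$ at level $j-1$ keeps a distribution $p_t^v$ on its children, initially uniform, and a pointer with that law. Different nodes use independent randomness. In round $t$:
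>
> 1. Follow the pointers from the root to a leaf $\pi_t$, and apply $u_t=\pi_t(x_t)$.
> 2. Set $\bar\ell_t=\ell_t$ at the leaves, and $\bar\ell_t(v)=\sum_wp_t^v(w)\bar\ell_t(w)$ at the other nodes.
> 3. Set $p_{t+1}^v(w)\propto p_t^v(w)e^{-\eta_j\bar\ell_t(w)}$. Update each pointer by a maximal coupling of $p_t^v$ and $p_{t+1}^v$.

The algorithm applies only members of $\Pi$. It therefore preserves every invariant set that they share, such as a safe sublevel set of a common Lyapunov function.

**Theorem 1.** Let $\Pi_L$ be certified.

(a) For every $\Pi\subseteq\Pi_L$, Algorithm 1 satisfies

$$\mathrm{Reg}_T(\Pi)\le2^{1-h}\Lambda T+34\Lambda\sqrt{\tau T}\sum_{j=1}^h2^{-j}\sqrt{\log(2|\mathcal N_j|)}. \tag{5}$$

For a suitable $h$, $\mathrm{Reg}_T(\Pi_L)$ is $O(\sqrt T)$ if $n=1$, $O(\sqrt T\log T)$ if $n=2$, and $O(T^{1-1/n})$ if $n\ge3$.

(b) On any plant with additive disturbances, every controller has $\mathrm{Reg}_T(\Pi_L)=\Omega(T^{\max\{1/2,1-1/n\}})$.

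*Proof.* See Appendix C.

### C. Maximal Lipschitz Bound for Learning

Let $f=Ax+Bu+\omega$, where $A$ has spectral radius below one. All trajectories are then bounded, whatever the value of $L$. Let $\varrho_L$ be the joint spectral radius of $\{A+B\Delta:\|\Delta\|\le L\}$.

**Theorem 2.** If $\varrho_L<1$, then $\Pi_L$ is certified and Theorem 1 applies. If $\varrho_L>1$, every controller has $\mathrm{Reg}_T(\Pi_L)=\Omega(T/\log T)$.

*Proof.* See Appendix D.

## IV. Polynomial-time Control and Its Limits

### A. A Convex Relaxation That Can Be Played

Let $1/\varepsilon\ge3$ be an integer, and let $H=\lceil\tau\log(1/\varepsilon)\rceil$, so that $\gamma^H\le\varepsilon$. Let $\hat\Theta\subset\Theta$ and $\hat{\mathcal U}\subset\mathcal U$ be the grids of spacing $2\varepsilon$. Round $\omega_t$ to $\hat\omega_t\in\hat\Theta$, using a fixed grid point for $t\le0$. At round $t$, the controller knows the word $W_t=(\hat\omega_{t-2H},\dots,\hat\omega_{t-1})$.

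**Definition 2** [Window polytope]. A point $\mu\in\mathcal K$ assigns to each $W\in\hat\Theta^{2H}$ a distribution $\mu(\cdot|W)$ on $\hat{\mathcal U}^{H+1}$. The following consistency condition is required whenever $W'$ arises from $W$ by dropping the first letter and appending another: the last $H$ actions under $\mu(\cdot|W)$ have the same law as the first $H$ actions under $\mu(\cdot|W')$.

These conditions are linear in $M=|\hat\Theta|^{2H}|\hat{\mathcal U}|^{H+1}$ variables.

Subtracting a constant from each cost, assume $c_t(0,0)=0$. For $t>2H$ and $v=(v_0,\dots,v_H)$, let $\hat x$ be the state reached from $0$ under actions $v_0,\dots,v_{H-1}$ and parameters $\omega_{t-H},\dots,\omega_{t-1}$. Let $g_t(v)$ be $c_t(\hat x,v_H)$ rounded to a multiple of $\varepsilon$. For $t\le2H$, let $g_t=0$. Define the linear loss

$$\hat g_t(\mu)=\sum_v\mu(v|W_t)\,g_t(v).$$

> **Algorithm 2: Online optimization over the window polytope**
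>
> Divide time into epochs of length $E=H/\varepsilon$, and let $\lambda=\lceil\sqrt{ET}\rceil$. In the epoch starting at round $s$:
>
> 1. Compute $\mu=\arg\min_{\mu'\in\mathcal K}\ \sum_{t<s}\hat g_t(\mu')+\frac\lambda2\|\mu'\|_2^2$.
> 2. Draw $(v_{s-H},\dots,v_s)$ from $\mu(\cdot|W_s)$, and apply only $u_s=v_s$.
> 3. In each later round $t$ of the epoch, condition $\mu(\cdot|W_t)$ on its first $H$ entries being $(v_{t-H},\dots,v_{t-1})$. Draw the last entry $v_t$, and apply $u_t=v_t$.

A point of $\mathcal K$ need not be a mixture of feedback policies. It can nevertheless be played at its nominal cost.

**Proposition 3.** Let $\Pi_L$ be certified.

(a) For each $\pi\in\Pi_L$ there is $\mu_\pi\in\mathcal K$ with $|\hat g_t(\mu_\pi)-\ell_t(\pi)|\le C\varepsilon$ for all $t>2H$.

(b) In an epoch that starts at $s$ and uses $\mu$, every round $t\ge s+H$ with $t>2H$ satisfies $|\mathbb E\,c_t(x_t,u_t)-\hat g_t(\mu)|\le C\varepsilon$.

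*Proof.* See Appendix E.

**Theorem 3.** Let $\Pi_L$ be certified. For a suitable $\varepsilon$, Algorithm 2 uses $\mathrm{poly}(T)$ bit operations and evaluations of $f$ and $c_t$, and

$$\mathrm{Reg}_T(\Pi_L)\le C\,T\exp\Big(-\frac18\sqrt{\frac{\log T}{\tau(d+m)}}\Big). \tag{6}$$

*Proof.* See Appendix F.

### B. A Matching Lower Bound

The hard instance has one input and a fixed quadratic cost:

$$x_{t+1}=u_te_1+\omega_t,\qquad c_t(x,u)=\|x\|_2^2+u^2,\qquad\mathcal X=[-2,2]^n. \tag{7}$$

For $L<1$ it is certified with $\gamma=L$. A single policy can store many maps, among which the disturbance selects.

**Proposition 4.** Let $L<1$, and let $w_0=\mathbf 1,w_1,\dots,w_p$ be distinct points of $\{1/Q,2/Q,\dots,1\}^n$. Let $0<a\le L/(4Q)$. Let $\psi_0=0$, and let $\psi_1,\dots,\psi_p$ be $L$-Lipschitz maps of $[-a,a]$ into itself. Then some $\pi\in\Pi_L$ satisfies $\pi(0)=0$ and

$$\pi(\pm w_i+ze_1)=\psi_i(z)\qquad(|z|\le a,\ 0\le i\le p).$$

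*Proof.* See Appendix G.

**Definition 3** [Refuter]. Fix a predicate $F:\{\pm1\}^k\to\{\pm1\}$ and $\rho\in(0,1]$. The input is a list of $N$ pairs $(I_q,y_q)\in[S]^k\times\{\pm1\}$. A **refuter** is a randomized algorithm with two properties, for all large $S$:

- It accepts with probability at least $3/4$ whenever some $s\in\{\pm1\}^S$ has $\sum_qy_qF(s^{I_q})\ge\rho N$.
- It rejects with probability at least $3/4$ when the $I_q$ are uniform tuples of distinct indices and the $y_q$ are uniform signs, all independent.

**Assumption 2.**

(a) For every integer $r$ there are constants $k,F,\rho$ for which no polynomial-time refuter exists with $N=S^r$.

(b) There are $c_0,\rho>0$ such that, for every rational $\kappa>0$, no $\mathrm{poly}(N)$-time refuter exists for parity with $k=\lceil\kappa\log S\rceil$ and $N=\lceil S^{c_0k}\rceil$.

Part (a) follows from the local pseudorandom generator assumption used in [14], since a refuter is a distinguisher. Part (b) is a logarithmic-arity form of the random XOR assumption, whose constant and polylogarithmic arities are used in [15]. Both parts are unproved, and only Theorem 4 depends on them.

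**Theorem 4.** Consider (7) with any $n\ge1$ and rational $L\in(0,1)$.

(a) Under Assumption 2(a), no polynomial-time controller has regret $O(T^{1-c})$ against $\Pi_L$, for any $c>0$.

(b) Under Assumption 2(b), if $L\ge1/2$, every polynomial-time controller satisfies

$$\mathrm{Reg}_T(\Pi_L)\ge T\exp\Big(-6\sqrt{\frac{\log T}{c_0\,\tau n}}\Big) \tag{8}$$

for infinitely many $T$.

*Proof.* See Appendix H.

Here $d=n$ and $m=1$. Thus (6) and (8) agree in their dependence on $T$, $\tau$ and $n$, up to an absolute factor in the exponent.

The method of [2] approximates all closed loops within a small linear space. No choice of nonlinear features extends it to $\Pi_L$ with dimension polynomial in $1/\varepsilon$.

**Corollary 1** [Linear parameterizations]. Consider (7) with $L\in[1/2,1)$. Let $\mathcal F$ be a linear space of functions of the disturbance history. Suppose that, for every $\pi\in\Pi_L$, some member of $\mathcal F$ is within $\varepsilon$ of $u_t^\pi$ on all histories. Then, for small enough $\varepsilon$,

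$$\dim\mathcal F\ge\tfrac34\exp\big(n\tau\log^2(1/\varepsilon)/36\big).$$

*Proof.* See Appendix I.

## V. Illustrative Example

For the scalar plant $x_{t+1}=u_t+\omega_t$, one has $\varrho_L=L$. The results give the following rates for Lipschitz costs.

| Lipschitz bound | Computation | Optimal regret |
|---|---|---|
| $L<1$ | unrestricted | $\Theta(\sqrt T)$ |
| rational $L\in[1/2,1)$ | polynomial time, under Assumption 2(b) | $T\exp\big(-\Theta(\sqrt{(1-L)\log T})\big)$ |
| $L>1$ | unrestricted | $\Omega(T/\log T)$ |

The middle row has a simple explanation. At accuracy $\varepsilon$, a policy reads about $\log(1/\varepsilon)$ bits of each disturbance. It can carry one bit in the sign of its action for about $\tau\log(1/\varepsilon)$ rounds. Its action can therefore depend on about $\tau\log^2(1/\varepsilon)$ bits of history, and polynomial time can enumerate only $O(\log T)$ bits.

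For a nonlinear example, take

$$x_{t+1}=(0.2+0.1\omega_t^1)\sin x_t+0.3u_t+0.4\omega_t^2$$

on $\mathcal X=[-1,1]$, where $\omega^1_t,\omega^2_t$ are the two parameter entries. Condition (2) holds with $\gamma=0.3(1+L)$. Both algorithms therefore apply for every $L<7/3$.

## VI. Conclusion

A common incremental certificate makes the whole Lipschitz ball learnable at rate $T^{\max\{1/2,1-1/n\}}$, up to a logarithm for $n=2$. For linear plants, such a certificate is also necessary for a polynomial rate, apart from the boundary case. Sublinear regret is attainable in polynomial time, but under random refutation assumptions the best such rate is $T\exp(-\Theta(\sqrt{\log T}))$. The exact constant in this exponent remains open.

## VII. Appendix

### A. Proof of Proposition 1

Let $\xi=x-x'$ and $\|u-u'\|\le L\|\xi\|$. Choose $j_0$ with $|\xi^{j_0}|=\|\xi\|$. Let $\chi$ have $u-u'$ as column $j_0$ and zeros elsewhere. Then $z=(x-x',u-u')$ and $|\chi^{ij}|\le L|\xi^j|$.

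Let $\bar J$ be the average Jacobian on the segment between $(x',u')$ and $(x,u)$, and put $\zeta^{ij}=(\bar J^{ij}-J_0^{ij})z^j$. The difference of the two values of $f$ is $\bar Jz=J_0z+\zeta\mathbf 1$. Both sums in (3) are nonnegative. Hence (2) holds for the norm $\sqrt{\xi^\top P\xi}$, which can be rescaled to dominate $\|\cdot\|$. ∎

### B. Proof of Proposition 2

Write $D=D(\pi,\pi')$. By (2),

$$\|x^\pi_{t+1}-x^{\pi'}_{t+1}\|_*\le\gamma\|x^\pi_t-x^{\pi'}_t\|_*+bD.$$

So the states differ by at most $b\tau D$, and the actions by at most $(Lb\tau+1)D$. This proves the first claim.

Next let $\delta_t=\|x_t-x_t^{\pi_t}\|_*$. Then $\delta_1=0$ and

$$\delta_{t+1}\le\|x_{t+1}-x_{t+1}^{\pi_t}\|_*+\|x_{t+1}^{\pi_t}-x_{t+1}^{\pi_{t+1}}\|_*\le\gamma\delta_t+b\tau D(\pi_t,\pi_{t+1}).$$

Summing gives $\sum_t\delta_t\le b\tau^2\sum_tD(\pi_t,\pi_{t+1})$. Since $c_t(x_t,u_t)\le\ell_t(\pi_t)+G(1+L)\delta_t$, inequality (4) follows. ∎

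### C. Proof of Theorem 1

(a) The losses $\ell_t$ do not depend on the controller. Hence the distributions $p_t^v$ are deterministic, the pointer processes are independent, and $\mathbb E\,\ell_t(\pi_t)=\bar\ell_t(\text{root})$.

Each leaf below a node $v$ at level $j-1$ is within $\sum_{i\ge j}2^{2-i}=r_j/2$ of $v$. The losses of the children of $v$ therefore lie in an interval of length $\Lambda r_j$. The exponential weights bound [19, Thm. 2.2] gives, for every child $w$,

$$\sum_t\big(\bar\ell_t(v)-\bar\ell_t(w)\big)\le\frac{\log|\mathcal N_j|}{\eta_j}+\frac{\eta_jT(\Lambda r_j)^2}{8}. \tag{9}$$

Also $p_{t+1}^v\ge e^{-\eta_j\Lambda r_j}p_t^v$. So the pointer of $v$ changes with probability at most $\eta_j\Lambda r_j$.

Whether the current path visits $v$ depends only on the pointers of its ancestors, and is independent of this change. If the highest node on the path whose pointer changes is at level $j-1$, then $D(\pi_t,\pi_{t+1})\le r_j$. Thus

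$$\mathbb E\,D(\pi_t,\pi_{t+1})\le\sum_j\eta_j\Lambda r_j^2.$$

Given $\pi\in\Pi$, sum (9) along the path to a leaf within $2^{1-h}$ of $\pi$. Proposition 2 and $\tau\ge1$ bound the regret by

$$2^{1-h}\Lambda T+\sum_{j=1}^h\Big[\frac{\log|\mathcal N_j|}{\eta_j}+\frac98\eta_j\tau T(\Lambda r_j)^2\Big].$$

Substituting $\eta_j$ gives (5).

Bounded Lipschitz functions on a bounded subset of $\mathbb R^n$ have sup-norm metric entropy $O(\varepsilon^{-n})$ [18]. So $\log|\mathcal N_j|=O(2^{nj})$ for $\Pi_L$. Taking $h=\lceil\log_2(T)/\max\{n,2\}\rceil$ gives the three rates.

(b) Let $c_t=-Gy_tu^1$, with independent uniform signs $y_t$. If $\omega_t$ depends only on $y_1,\dots,y_t$, every controller has expected cost zero.

Take first $\omega_t=0$. The better of the constant policies $\pm e_1$ has expected cost $-G\,\mathbb E|\sum_ty_t|=-\Omega(\sqrt T)$.

Next choose $r\in(0,1]$ so that $\|z'-f_0(z,u)\|\le1$ whenever $\|z\|,\|z'\|,\|u\|\le r$. The unit cube lies in $\mathcal X$, since $f(0,0,\omega)=\omega$. Choose points $z_1=0,z_2,\dots,z_T$ in $[0,r]^n$ at mutual distance at least $\delta=r/\lceil T^{1/n}\rceil$, and let $a=\min\{1,L/2\}\delta$.

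The assignment $\pi(z_t)=ay_te_1$ is $L$-Lipschitz, so it extends to a policy. For $t<T$, set $\omega_t=z_{t+1}-f_0(z_t,ay_te_1)$. Then $x_t^\pi=z_t$, and $\pi$ has total cost $-GaT=-\Omega(T^{1-1/n})$.

In both constructions, some realization of the signs attains at least the average regret. ∎

### D. Proof of Theorem 2

Suppose $\varrho_L<1$. By [16], there is a norm in which all the matrices $A+B\Delta$ have norm at most some $\gamma<1$. If $\|u-u'\|\le L\|x-x'\|$, then $u-u'=\Delta(x-x')$ for a matrix with one nonzero column and $\|\Delta\|\le L$. This gives (2).

Now suppose $\varrho_L>1$.

*Step 1: an amplified impulse.* For a bounded set of matrices, the joint spectral radius is the supremum of the $h$-th roots of the spectral radii of products of length $h$ [17]. So there is an $h$-periodic sequence $\Delta_s$, with $\|\Delta_s\|\le L$, whose product $(A+B\Delta_{h-1})\cdots(A+B\Delta_0)$ has spectral radius above $r^h$ for some $r>1$.

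Let $\Phi(t,s)$ be the transition matrix of this periodic system. Telescoping gives

$$\Phi(t,0)=A^t+\sum_{s=0}^{t-1}\Phi(t,s+1)B\Delta_sA^s.$$

If $\Phi(t,s+1)B=O(r^{t-s})$ for each of the $h$ phases, then $\Phi(t,0)=O(r^t)$, which is false. So after a cyclic shift there is an $i$ for which the sequence

$$\xi_0=Be_i,\qquad \xi_{s+1}=(A+B\Delta_s)\xi_s$$

is not $O(r^s)$. By the Jordan form of the period matrix, $\lim_k\|\xi_{kh}\|^{1/k}$ exists, and it is at least $r^h$.

Let $K=\|A\|+L\|B\|>1$, and let $s_*$ be the first index with $\|\xi_s\|>T/K$. For large $T$, we have $1\le s_*=O(\log T)$ and $\|\xi_s\|\le T$ for all $s\le s_*$.

*Step 2: the policy.* Take a small constant $c>0$ and let $a=\min\{1,L\}c/4$. Put

$$z_q=\frac{(q-1)c}{T}e_1\quad(q\in[T]),\qquad p_j=(j+2)ce_1\quad(0\le j<h),$$

and extend $p_j$ periodically. For independent uniform signs $y_q$, define

$$\pi(z_q)=\frac aTy_qe_i,\qquad \pi(p_j+\xi)=\Delta_j\xi\quad(\|\xi\|\le a).$$

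This map is $L$-Lipschitz within each box. The remaining pairs are covered by three inequalities:

- for two points $z_q$, $2a/T\le Lc/T$;
- for two boxes, $2La\le L(c-2a)$;
- for a point and a box, $La+a/T\le L(c-a)$.

For small $c$, these points and values, and the disturbances below, all have norm at most one. Extend $\pi$ to a member of $\Pi_L$.

*Step 3: the sequence.* Use blocks of $s_*+2$ rounds. Block $q$ starts with $x^\pi=z_q$. Apply the disturbance $p_0-Az_q$, and then $p_{s+1}-Ap_s$ for $0\le s<s_*$. None of these depends on $y_q$. The states of $\pi$ are $p_s+(a/T)y_q\xi_s$, which lie in the boxes.

Let $v$ be a signed coordinate vector with $v^\top\xi_{s_*}=\|\xi_{s_*}\|$. In the last round of the block, charge the cost $-Gy_qv^\top(x-p_{s_*})$, and choose the disturbance that sends $x^\pi$ to $z_{q+1}$. This disturbance depends on no sign other than $y_q$. All other costs are zero.

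The controller's state in the charged round is independent of $y_q$, so its expected cost is zero. The policy pays at most $-Ga/K$ per block. There are $\Omega(T/\log T)$ blocks. ∎

### E. Proof of Proposition 3

Taking $u=u'$ in (2) shows that trajectories with equal actions and parameters contract at rate $\gamma$. Consequently, if two trajectories share their parameters for $H$ steps and their actions differ by at most $\delta$, their final states differ by at most

$$C\gamma^H+b\tau\delta\le C(\varepsilon+\delta). \tag{10}$$

(a) For a word $V\in\hat\Theta^H$, run $\pi$ from $0$ for $H$ steps with parameters $V$. Let $\phi(V)$ be its next action, rounded to $\hat{\mathcal U}$. For $t>H$ and $V=(\hat\omega_{t-H},\dots,\hat\omega_{t-1})$, condition (2) shows that the simulated state is within $C\gamma^H+b\tau\varepsilon$ of $x_t^\pi$. Hence $\|\phi(V)-u_t^\pi\|\le C\varepsilon$.

Let $\mu_\pi(\cdot|W)$ be the point mass obtained by applying $\phi$ to the $H+1$ consecutive subwords of $W$ of length $H$. Shifting $W$ shifts these subwords, so $\mu_\pi\in\mathcal K$. For $W=W_t$ with $t>2H$, the resulting actions are within $C\varepsilon$ of $u^\pi_{t-H},\dots,u_t^\pi$. The claim follows from (10) and the Lipschitz bound on $c_t$.

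(b) The losses $\hat g_t$ do not depend on the controller's actions, so $\mu$ is deterministic. We show by induction that $(v_{t-H},\dots,v_t)$ has law $\mu(\cdot|W_t)$ throughout the epoch.

This holds at $t=s$. Suppose it holds at $t-1$. By Definition 2, $(v_{t-H},\dots,v_{t-1})$ has the law of the first $H$ entries under $\mu(\cdot|W_t)$. The conditional draw in step 3 is therefore almost surely well defined, and it produces the required law.

For $t\ge s+H$, every entry of this window was actually applied. By (10) with $\delta=0$, the cost $c_t(x_t,u_t)$ is within $C\varepsilon$ of $g_t(v_{t-H},\dots,v_t)$. Take expectations. ∎

### F. Proof of Theorem 3

Choose

$$\frac1\varepsilon=\Big\lfloor\exp\Big(\frac18\sqrt{\frac{\log T}{\tau(d+m)}}\Big)\Big\rfloor,$$

and assume $T$ is large. Then $H\le2\tau\log(1/\varepsilon)$, and each grid has at most $\varepsilon^{-2}$ points per coordinate. Hence

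$$\log M\le8\tau(d+m)\log^2(1/\varepsilon)\le\tfrac18\log T,\qquad E=T^{o(1)}.$$

Step 1 is regularized follow-the-leader. For linear losses with coefficient vectors $z_1,z_2,\dots$, its regret against any $\mu\in\mathcal K$ is at most $\frac\lambda2\|\mu\|_2^2+\frac1\lambda\sum_i\|z_i\|_2^2$ [20].

Here $\|\mu\|_2^2\le M$. There are at most $2T/E$ epochs, and each has $\|z_i\|_2\le CE\sqrt M$. The regret for the losses $\hat g_t$ is therefore at most $CM\sqrt{ET}=O(T^{3/4})$.

Proposition 3 transfers this bound to the true costs, at a price of $C\varepsilon$ per round. The exceptions are the first $2H$ rounds and the first $H$ rounds of each epoch. These number at most $\varepsilon T+3H$, and each contributes $O(1)$. The total is $O(\varepsilon T+T^{3/4})$, which proves (6).

Each $g_t$ takes $O(HM)$ evaluations. Step 1 is a convex quadratic program of polynomial size with rational data, so it can be solved exactly in polynomial time [21]. Sampling each rational distribution to total variation error $T^{-3}$ changes the regret by $O(1)$. ∎

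### G. Proof of Proposition 4

The points $0$ and $\pm w_i$ are at mutual distance at least $1/Q$. The origin and the segments $\pm w_i+[-a,a]e_1$ are therefore at mutual distance at least $1/Q-2a\ge1/(2Q)$. The prescribed values differ by at most $2a\le L/(2Q)$. On each segment the prescription is $L$-Lipschitz by hypothesis. So it is $L$-Lipschitz on the union, and it extends. ∎

### H. Proof of Theorem 4

*Step 1: predicates as compositions.* Say that $F$ has *margin* $\theta>0$ if there are $L$-Lipschitz maps $\phi_{j,\pm1}:[-1,1]\to[-1,1]$ such that

$$\phi_{k,v^k}\circ\dots\circ\phi_{1,v^1}(0)=\theta F(v)\qquad\text{for all }v\in\{\pm1\}^k.$$

Parity has margin $L^{k-1}$: take $\phi_{1,\sigma}\equiv\sigma$, and $\phi_{j,\sigma}(z)=L\sigma z$ for $j>1$.

Every fixed predicate has a positive rational margin. Take $\phi_{j,\sigma}(z)=L(z+\sigma)/2$ for $j<k$. Since $L/2<1/2$, distinct prefixes of length $k-1$ give distinct values. On these finitely many values, prescribe $\phi_{k,\sigma}$ to equal $\theta F(\text{prefix},\sigma)$. This is $L$-Lipschitz for small $\theta$, and it extends.

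*Step 2: parameters.* Suppose that a polynomial-time controller violates the theorem.

For (a), take an integer $r>\max\{11,7/c\}$, with $N=S^r$ and $k,F,\rho$ from Assumption 2(a).

For (b), take parity with $\kappa=\tau/n$. Since $\log(1/L)\le2/\tau$, the margin satisfies $L^{k-1}\ge S^{-2/n}$.

In both cases we may decrease $\rho$ to a rational number. For large $S$, we have $k=O(\log S)$, $\theta\ge S^{-2/n}$ and $N\ge S^{11}$. Put

$$T=(k+1)N+1,\qquad Q=\lceil(kS+1)^{1/n}\rceil,\qquad a=\frac1{\lceil S^{3/n}\rceil},\qquad\beta=\frac{a\theta\rho}2.$$

The assumed regret bound gives $\mathrm{Reg}_T\le TS^{-6/n}$ for large $S$. In case (a) this follows from $T\ge S^r$. In case (b) it follows from $\log T\ge c_0(\tau/n)\log^2S$.

Since $\beta\ge\rho S^{-5/n}/4$ and $T\le(k+2)N$, for large $S$ we have

$$a\le\frac L{4Q},\qquad a^2T\le\frac{\beta N}2,\qquad \mathrm{Reg}_T\le\beta N,\qquad N\ge\frac{16}{\beta^2}. \tag{11}$$

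*Step 3: the refuter.* Choose distinct grid points $w_0=\mathbf 1$ and $w_{j,i}$, for $j\in[k]$ and $i\in[S]$, as in Proposition 4. Encode the pair $(I_q,y_q)$, where $I_q=(i_1,\dots,i_k)$, by the $k+1$ disturbances

$$\sigma_1w_{1,i_1},\ \dots,\ \sigma_kw_{k,i_k},\ -y_qw_0,$$

with fresh uniform signs $\sigma_j$. Concatenate the blocks and set $\omega_T=0$.

Simulate the controller on this sequence. Let $t_q$ be the last round of block $q$, and put

$$Z=\frac1N\sum_{q=1}^Ny_qu_{t_q}\in[-1,1].$$

Repeat $N$ times on the same list, with fresh signs and fresh controller randomness. Accept if the average $\bar Z$ is at least $\beta/2$. This takes $\mathrm{poly}(N)$ time.

*Step 4: random labels are rejected.* The action $u_{t_q}$ is chosen before $y_q$ is revealed. For uniform labels, the terms of $Z$ are therefore martingale differences, and $\mathbb EZ^2\le1/N$. By Jensen's inequality, $\mathbb E\bar Z^2\le1/N$. The acceptance probability is at most $4/(\beta^2N)\le1/4$.

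*Step 5: correlated labels are accepted.* Fix a list and an assignment $s$ with $\sum_qy_qF(s^{I_q})\ge\rho N$. Apply Proposition 4 to the maps

$$\psi_{j,i}(z)=a\,\phi_{j,s^i}(z/a).$$

The resulting policy $\pi$ plays zero in the first round of every block, because $\pi(0)=0$ and $\psi_0=0$. Each of the first $k$ disturbances of the block then applies the next map to its previous action. Hence

$$u^\pi_{t_q}=a\theta F(s^{I_q}),\qquad |u_t^\pi|\le a\ \text{ for all }t.$$

For any actions, the total cost in (7) equals

$$\sum_{t<T}\|\omega_t\|_2^2+2\sum_{t<T}u_t\omega_t^1+R,\qquad 0\le R\le2\sum_{t\le T}u_t^2.$$

Outside the rounds $t_q$, the fresh sign gives $\mathbb E[u_t\omega_t^1]=0$, both for the controller and for $\pi$. In round $t_q$, we have $\omega_t^1=-y_q$. The regret bound holds for each realization of the signs, so averaging gives

$$\mathrm{Reg}_T\ge-2N\,\mathbb EZ+2a\theta\rho N-2a^2T.$$

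Since $a\theta\rho=2\beta$, (11) yields $\mathbb EZ\ge\beta$. For a fixed list the $N$ runs are independent. Chebyshev's inequality bounds the rejection probability by $4/(\beta^2N)\le1/4$.

This is a refuter, contradicting the corresponding part of Assumption 2. ∎

### I. Proof of Corollary 1

Let $S$ be the largest power of two with $S^{-5/n}\ge4\varepsilon$. For small $\varepsilon$, $\log S\ge(n/6)\log(1/\varepsilon)$. Take $k=\lceil(\tau/n)\log S\rceil$ and $\theta=L^{k-1}$, with $a$, $Q$ and $w_{j,i}$ as in Appendix H. Then $a\le L/(4Q)$ and $a\theta\ge S^{-5/n}/2\ge2\varepsilon$.

Choose any rows $s_1,\dots,s_k$ of an $S\times S$ Hadamard matrix. Apply Proposition 4 with the parity maps, using the table $s_j$ at position $j$. After the history $(w_{1,i_1},\dots,w_{k,i_k})$, the resulting policy plays

$$a\theta\prod_{j=1}^k s_j^{i_j}.$$

As the rows vary, these products form $S^k$ orthonormal functions on $[S]^k$ with the uniform measure. Each is within $1/2$ of the restriction of $\mathcal F$ to these histories. Its orthogonal projection onto that restriction therefore has squared norm at least $3/4$.

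The sum of these squared norms is at most the trace of the projection, which is at most $\dim\mathcal F$. Hence

$$\dim\mathcal F\ge\tfrac34S^k\ge\tfrac34\exp\big((\tau/n)\log^2S\big)\ge\tfrac34\exp\big(n\tau\log^2(1/\varepsilon)/36\big).\qquad∎$$
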